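# ON THE NUMBER OF PASSES NEEDED TO ESTIMATE FINITE MIXTURES OF DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixing probabilities of $k$ known, linearly independent densities are estimated from $n$ observations under squared Hellinger loss. An estimator reads the sample $r$ times. On each pass it retains an $m$-bit statistic which can be updated one observation at a time and does not depend on their order. For arbitrary components and $n\ge\max(k,2^r)$, we show that $r$ weighted least squares fits, with $m=O(k\log n)$, have risk at most $640(k/n)^{1-2^{-r}}$. Conversely, suppose that $k\ge\exp\{(\log\log n)^5\}$ and that both $k$ and $m$ are at most $(n/k)^{2^{-r}}$. Then there are continuous components for which every such estimator has maximum risk at least $(k/n)^{1-(1-o(1))2^{-r}}$. In this range, no method of moments and no one-step correction of it which respects the bound on $m$ attains the minimax rate $k/n$ for all components. The lower bound uses no computational hypothesis.

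*Key words:* mixing probabilities, method of moments, weighted least squares, one-step estimator, mergeable summary, rate of convergence.

## 0. Introduction

Pearson [17] fitted mixtures by moments, and Fisher [11] objected that moments waste information. For mixtures with known components, minimum distance methods were later proposed as simple alternatives to maximum likelihood, among others by Choi and Bulgren [5] and by Huang and Pao [12]. The latter minimize a weighted $L_2$ distance between the mixture and a kernel density estimate. Their estimator depends on the data through only $k$ sample averages, so it too is a method of moments. They left the weight function free and examined finite samples by simulation.

How good can an estimator of this kind be? The classical answer is that little need be lost. For fixed components and interior mixing probabilities, one Newton step from a $\sqrt n$-consistent start is asymptotically efficient (Le Cam [15]). Thus two rounds of averaging suffice in the limit. The finite-sample benchmark is now known as well. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [7] bound the local entropy of the model and show that squared Hellinger risk of order $k/n$ is attainable for arbitrary components. This order cannot be improved when the components have disjoint supports. Earlier bounds for least squares, such as [19], concern $L_2$ loss and bounded densities.

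In this paper we determine what $r$ rounds of averaging can achieve in the worst case over the components. In the range stated in the abstract, the exponent of $k/n$ is $1/2$ for one round, $3/4$ for two, and $1-2^{-r}$ for $r$. It is attained by the criterion of [12], without smoothing, when the weight is chosen suitably in each round. The lower bound allows any functions to be averaged in finite precision, any computation between rounds, and reuse of the same observations. It also covers statistics which are not averages.

The statistics considered are the order-independent case of the mergeable summaries of [1]. Separations between such summaries and ordered computation were obtained in [10] for specially constructed promise problems. Lower bounds on adaptivity for statistical queries, such as [8], allow an adversary to perturb the averages. Here the statistics are evaluated exactly on the actual sample. The sequence $1-2^{-r}$ is familiar from the staging of bandit experiments [4].

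Several ideas in the proofs have earlier sources. The weight is a truncated form of Lewis's change of density [16], constructed by the iteration of Cohen and Peng [6]. Lemma 2 is a Poisson form of Chang's inequality (see [13]). The exchange of random sets in Lemma 3 is related to Razborov's treatment of disjointness [18].

## 1. A class of multi-pass estimators

Let $f_1,\dots,f_k$ be known probability densities with respect to a $\sigma$-finite measure. Assume that they are linearly independent, which is equivalent to identifiability. For $G=(g_1,\dots,g_k)$ in the probability simplex $\Delta$, put $f_G=\sum g_if_i$. The observations $X_1,\dots,X_n$ are independent with density $f_G$. The maximum risk of a density estimate $\hat f$ is

$$R(\hat f)=\sup_{G\in\Delta}E_GH^2(\hat f,f_G),\qquad H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2. \tag{1.1}$$

Near an interior point $G$, the quantity $4H^2(f_{G'},f_G)$ is to second order the Fisher information form evaluated at $G'-G$. The loss therefore measures the error in the mixing probabilities on the scale of statistical efficiency.

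A *configuration* is a finite multiset of points. Configurations are added as multisets, $0$ denotes the empty one, and a point is identified with the configuration containing only that point. A *summary* is a measurable function $\psi$ of configurations, with finitely many values, such that

$$\psi(\xi)=\psi(\xi')\quad\Longrightarrow\quad\psi(\xi+\eta)=\psi(\xi'+\eta)\ \text{ for every }\eta. \tag{1.2}$$

Equivalently, $\psi$ is a symmetric statistic which can be updated from its present value and one new observation. It has $m$ bits if it takes at most $2^m$ values.

A finite list of summaries is a summary. So is the sum of an integer-valued function modulo a large integer. Hence sample averages of functions recorded to finitely many digits are covered, as are histograms and rounded extremes. Some limit on precision is necessary, since one exact real average can encode an entire sample from a finite set.

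DEFINITION. An *$(r,m)$-estimator* proceeds as follows.

1. The sample is divided into $r$ groups of prescribed sizes, some possibly empty. The group number is regarded as part of each observation.
2. On pass $j=1,\dots,r$, an $m$-bit summary of the whole sample is evaluated. The choice of this summary may depend on the values obtained on earlier passes.
3. The estimate is a density determined by the $r$ values.

All these rules may depend on $n$ and on the components. The summaries and the estimate may also depend on an independent random seed.

We now construct a particular estimator. Write $\mathbf f=(f_1,\dots,f_k)^T$ and discard the set where $\mathbf f=0$.

LEMMA 1. *For every probability density $p$ and every $\varepsilon>0$ there is a positive function $v\ge p$ with the following properties. The matrix $J=\int\mathbf f\mathbf f^T/v$ is finite and positive definite, and $\phi=J^{-1/2}\mathbf f/v$ satisfies*

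$$|\phi|^2\le k/\varepsilon,\qquad\int|\phi|^2v=k,\qquad\int_{\{v>p\}}v\le\varepsilon. \tag{1.3}$$

*Proof.* For a positive definite matrix $B$ put

$$v_B=\max\{p,(\mathbf f^TB\mathbf f)^{1/2}\},\qquad T(B)=\frac\varepsilon k\Big(\int\mathbf f\mathbf f^T/v_B\Big)^{-1}.$$

The integral is finite because $v_B$ dominates a multiple of $|\mathbf f|$. It is positive definite by linear independence.

If $c^{-1}B\preceq B'\preceq cB$ with $c\ge1$, then $c^{-1/2}v_B\le v_{B'}\le c^{1/2}v_B$. Consequently $c^{-1/2}T(B)\preceq T(B')\preceq c^{1/2}T(B)$. The least possible $\log c$ defines a complete metric on positive definite matrices, so $T$ has a fixed point $B$.

Take $v=v_B$. Then $J^{-1}=(k/\varepsilon)B$, so $|\phi|^2\le k/\varepsilon$, with equality on $\{v>p\}$. Also $\int|\phi|^2v=\operatorname{tr}(J^{-1}J)=k$. These two facts give the last assertion. ∎

Suppose that $n\ge\max(k,2^r)$. Choose group sizes $n_j\ge\lfloor2^{j-r-1}n\rfloor$ with sum $n$, and put

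$$\varepsilon_j=640\cdot2^{r-j}(k/n)^{1-2^{-j}},\qquad j=0,\dots,r. \tag{1.4}$$

Start from any $\hat G_0\in\Delta$. At stage $j$, apply Lemma 1 with $p=f_{\hat G_{j-1}}$ and $\varepsilon=\varepsilon_{j-1}$. Round each coordinate of $\phi$ toward zero to a multiple of $n^{-1/2}$, and let $\tilde\phi$ be the average of the rounded vectors over group $j$. Define

$$\hat G_j=\arg\min_{G\in\Delta}|J^{1/2}G-\tilde\phi|^2. \tag{1.5}$$

Apart from rounding and an additive constant, this criterion is

$$\int f_G^2w-\frac2{n_j}\sum_{i\in\text{group }j}f_G(X_i)w(X_i),\qquad w=1/v.$$

It is the criterion of [12] with the empirical distribution in place of the kernel estimate.

Since $|\phi|^2\le k/\varepsilon_{j-1}\le n$, a stage uses $k$ sums of integers, each sum lying in $[-n^2,n^2]$. Thus, for $n\ge2$, $f_{\hat G_r}$ is an $(r,\,4k\log_2n)$-estimator.

## 2. Rates of convergence

MAIN THEOREM. (i) (*Attainable rate*) *For any linearly independent components and any $r\ge1$ with $n\ge\max(k,2^r)$,*

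$$R(f_{\hat G_r})\le640\,(k/n)^{1-2^{-r}}.$$

(ii) (*Optimality of the exponent*) *There are absolute constants $C$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $r\ge1$ and*

$$\exp\{(\log\log n)^5\}\le k\le(n/k)^{2^{-r}}. \tag{2.1}$$

*Then there are $k$ linearly independent continuous densities on the line for which every $(r,m)$-estimator with $m\le(n/k)^{2^{-r}}$ satisfies*

$$R(\hat f)\ge(k/n)^{1-(1-\delta_n)2^{-r}},\qquad\delta_n=C(\log\log n)^{-1/3}.$$

(iii) (*Number of passes*) *If $n\ge4k$ and $r=\lceil\log_2\log_2(n/k)\rceil$, then $R(f_{\hat G_r})\le1280\,k/n$. Conversely, fix $c\ge1$ and let $k=\lceil\exp\{(\log\log n)^5\}\rceil$. For large $n$ there are components for which an $(r,k^c)$-estimator can have $R(\hat f)\le ck/n$ only if*

$$r\ge\log_2\log n-O(\log\log\log n).$$

**Proof of the Main Theorem.** (i) Fix the true $G$, and write $f=f_G$ and $H_j=H(f_{\hat G_j},f)$. We show by induction that $EH_j^2\le\varepsilon_j$. This holds for $j=0$ because $H^2\le2$.

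Use the notation of stage $j$. Since $f\le2p+2(\sqrt f-\sqrt p)^2$ and $p\le v$, (1.3) gives

$$\int|\phi|^2f\le2k+2kH_{j-1}^2/\varepsilon_{j-1}.$$

The right side has expectation at most $4k$. Given the earlier groups, the unrounded average of $\phi$ over group $j$ has mean $J^{1/2}G$. Its mean squared error is therefore at most $4k/n_j$. Rounding moves it by at most $(k/n)^{1/2}$, and projection on the convex set $J^{1/2}\Delta$ does not increase its distance from $J^{1/2}G$. Hence

$$D=\int(f_{\hat G_j}-f)^2/v=|J^{1/2}(\hat G_j-G)|^2$$

satisfies

$$ED\le9k/n_j\le36\cdot2^{r-j}k/n. \tag{2.2}$$

For any $f'\ge0$ we have $(\sqrt{f'}-\sqrt f)^2\le\min\{(f'-f)^2/f,\ |f'-f|\}$. Use the first bound on $\{v\le4f\}$. On its complement use the second bound and the Cauchy–Schwarz inequality. This gives

$$H_j^2\le4D+\Big(D\int_{\{v>4f\}}v\Big)^{1/2}.$$

Moreover,

$$\int_{\{v>4f\}}v\le\int_{\{v>p\}}v+\int_{\{p>4f\}}p\le\varepsilon_{j-1}+4H_{j-1}^2.$$

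Taking expectations and using (1.4), (2.2) and $k\le n$, we obtain

$$EH_j^2\le4ED+(5\varepsilon_{j-1}ED)^{1/2}\le(144+480)\,2^{r-j}(k/n)^{1-2^{-j}}\le\varepsilon_j.$$

Part (i) follows.

(ii) We construct a random mixture which vanishes on much of the sample space, but whose sample conceals from any fixed summary the addition of further points, even points outside its support. Roughly, $\nu$ observations conceal $\sqrt\nu$ others. We then superpose $r$ such mixtures, each concealing the next.

Write $\|\cdot\|$ for total variation distance, so that $\frac12H^2\le\|\cdot\|\le H$. For a configuration $\zeta$, let $\zeta(\varphi)$ be the sum of $\varphi$ over its points.

LEMMA 2. *Let $\zeta$ be a Poisson process with finite intensity $\Lambda$. Let $\psi$ take at most $e^M$ values, and let $Q_\eta$ be the law of $\psi(\zeta+\eta)$. Then $Q_\omega\ll Q_0$ for $\Lambda$-almost every point $\omega$, and*

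$$\int H^2(Q_\omega,Q_0)\,\Lambda(d\omega)\le M.$$

*Proof.* Mecke's formula [14, Theorem 4.1] gives, for bounded $\varphi$ and every value $\alpha$,

$$E[\zeta(\varphi);\ \psi(\zeta)=\alpha]=\int\varphi(\omega)Q_\omega(\alpha)\,\Lambda(d\omega). \tag{2.3}$$

Taking $\varphi=1$ proves absolute continuity. If $Q_0(\alpha)>0$, put $\rho_\alpha(\omega)=Q_\omega(\alpha)/Q_0(\alpha)$. By (2.3), Jensen's inequality and the formula $Ee^{\zeta(\varphi)}=\exp\int(e^\varphi-1)\,d\Lambda$,

$$\int\varphi\rho_\alpha\,d\Lambda\le\log E[e^{\zeta(\varphi)}\mid\psi(\zeta)=\alpha]\le\int(e^\varphi-1)\,d\Lambda-\log Q_0(\alpha).$$

Let $\varphi$ decrease to $\log\rho_\alpha$. Since $x\log x-x+1\ge(\sqrt x-1)^2$, we get

$$\int(\sqrt{\rho_\alpha}-1)^2\,d\Lambda\le-\log Q_0(\alpha).$$

The average of the right side under $Q_0$ is the entropy of $Q_0$, which is at most $M$. ∎

For the next lemma let $s,a,b,t$ be positive integers with $a\ge s$ and $t\ge2$. Put $N=abt$ and $[N]=\{1,\dots,N\}$. Points have the form $\omega=(z,z')\in[N]^s\times\mathcal Z'$. Let $\mu$ be the product of the uniform law on $[N]^s$ and an arbitrary probability $\mu'$ on $\mathcal Z'$. Let $A=(A_1,\dots,A_s)$ consist of independent, uniformly chosen subsets of $[N]$ of size $bt$, and put

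$$h_A(z)=\frac as\sum_{l=1}^s1\{z_l\in A_l\}. \tag{2.4}$$

This is a probability density with respect to $\mu$. It is bounded by $a$, and it is at least $1$ wherever it is positive.

LEMMA 3. *Let $\nu,M\ge1$ and $b^s\ge\nu^2$, and put*

$$d=\lfloor\log M/\log t\rfloor,\qquad L=(3a)^{s+1}(2b)^d.$$

*Let $\psi$ be a summary with at most $e^M$ values. For fixed $A$ and $\eta$, let $P^A_\eta$ be the law of $\psi(\xi+\eta)$, where $\xi$ is Poisson with intensity $\nu h_A\mu$. Let $q(z')\le a$ be a probability density with respect to $\mu'$. If $\eta$ is Poisson with intensity $\nu'q\mu$, independently of $A$, then*

$$E\|P^A_\eta-P^A_0\|\le3\sqrt\sigma,\qquad\sigma=\nu'\big(\sqrt{L/\nu}+LM/\nu\big).$$

*Proof. Step 1: an exchange of random sets.* Independently of $A$, choose independent uniform subsets $W_1,\dots,W_s$ of $[N]$ of size $t$. Put $U_l=A_l\cup W_l$, $U=\prod U_l$ and $W=\prod W_l$. Invariance under permutations of $[N]$ gives two facts:

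- Given $A$, a uniform point of $W$ is uniform on $[N]^s$.
- Given $U$, the $W_l$ are independent uniform $t$-subsets of the $U_l$.

Let $\zeta$ be Poisson with intensity $\Lambda$, the restriction of $\nu\mu$ to $U\times\mathcal Z'$. The mass of $\Lambda$ is at least $\nu a^{-s}$. Define $Q_\eta$ as in Lemma 2. These laws depend on $(A,W)$ only through $U$.

Every $z\in U\setminus W$ has some coordinate $z_l\in A_l$, so $h_A\ge1_{U\setminus W}$. Given $(A,W)$, we may therefore represent $\xi$ as the part of $\zeta$ outside $W\times\mathcal Z'$ plus an independent Poisson process $\xi'$. The probability that $\zeta$ meets $W\times\mathcal Z'$ is at most $\nu(t/N)^s\le1/\nu$. By (1.2), adding $\xi'$ acts on the values of $\psi$ as a Markov kernel $\Gamma$. Hence, for every fixed configuration $\eta$,

$$\|P^A_\eta-Q_\eta\Gamma\|\le1/\nu. \tag{2.5}$$

*Step 2: one specified point.* Put $\kappa=a^{s+1}M/\nu$. Let $\omega=(z,z')$, where $z$ is uniform on $W$ and $z'$ independently has law $q\mu'$. Given $U$, the point $z$ is uniform on $U$. Lemma 2 and $q\le a$ thus give

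$$E[H^2(Q_\omega,Q_0)\mid U]\le\kappa. \tag{2.6}$$

By (2.5), $H(P^A_\omega,P^A_0)\le H(Q_\omega,Q_0)+2\sqrt{2/\nu}$. Therefore

$$EH^2(P^A_\omega,P^A_0)\le2\kappa+16/\nu\le2LM/\nu. \tag{2.7}$$

In (2.7), $\omega$ has law $q\mu$ and is independent of $A$.

*Step 3: one unspecified point.* Put $\bar P^A=\int P^A_\omega\,q\,d\mu$. We claim that

$$E\|\bar P^A-P^A_0\|\le\sqrt{L/\nu}+LM/\nu. \tag{2.8}$$

Let $\rho(z,\alpha)=\int\rho_\alpha(z,z')q(z')\,\mu'(dz')$, and write $\langle\cdot\rangle_W$ for the average over $z\in W$. By Step 1 and convexity,

$$E\|\bar P^A-P^A_0\|\le\tfrac12E|\langle\rho-1\rangle_W|+2/\nu. \tag{2.9}$$

Here, given $U$, the value $\alpha$ has law $Q_0$ and is independent of $W$.

Fix $U$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ below refer to independent $z$ and $\alpha$, with $z$ uniform on $U$ and $\alpha$ of law $Q_0$. By (2.6) and convexity, $\|\sqrt\rho-1\|_2^2\le\kappa$. Split $\rho-1=\rho'+\rho''$ according as $\rho\le4$ or $\rho>4$. Then

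$$\|\rho'\|_2^2\le9\kappa,\qquad\|\rho''\|_1\le3\kappa. \tag{2.10}$$

Let $E_l$ denote averaging over $z_l\in U_l$. We use the orthogonal Hoeffding decomposition

$$F=\sum_{I\subset[s]}F_I,\qquad F_I=\prod_{l\in I}(1-E_l)\prod_{l\notin I}E_l\,F.$$

It satisfies

$$\|F_I\|_1\le2^{|I|}\|F\|_1,\qquad E\langle F\rangle_W^2\le\sum_It^{-|I|}\|F_I\|_2^2. \tag{2.11}$$

The first inequality is immediate. For the second, consider two points drawn independently and uniformly from the random set $W_l$. The transition operator from the first point to the second fixes constants. On functions of mean zero it is multiplication by $1/t-(1-1/t)/(|U_l|-1)$, which lies in $[0,1/t]$. The quantity $E\langle F\rangle_W^2$ is the quadratic form of the tensor product of these operators.

The terms of low order can be bounded without reference to $M$. Fix the coordinates $z_I$, and let $B$ be the corresponding slice of $U\times\mathcal Z'$. Since $|U_l|\le2bt$, we have $\Lambda(B)\ge\nu a^{-s}(2bt)^{-|I|}$. By (2.3), the average of $\rho(\cdot,\alpha)$ over this slice is

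$$E[\zeta(q1_B)/\Lambda(B)\mid\psi(\zeta)=\alpha].$$

The variable $\zeta(q1_B)/\Lambda(B)$ has mean $1$ and variance at most $a/\Lambda(B)$. Conditioning does not increase variance, and $(\rho-1)_I$ is an orthogonal projection of the slice average of $\rho-1$. Consequently

$$\|(\rho-1)_I\|_2^2\le a^{s+1}(2bt)^{|I|}/\nu. \tag{2.12}$$

Now write

$$\rho-1=\sum_{|I|\le d}(\rho-1)_I+\sum_{|I|>d}\rho'_I+\sum_{|I|>d}\rho''_I.$$

Apply the second inequality of (2.11) to the first two sums, and the first inequality to the third. Since $t^{d+1}>M$, (2.10) and (2.12) yield

$$E|\langle\rho-1\rangle_W|\le\Big(\frac{2^s(2b)^da^{s+1}}\nu\Big)^{1/2}+\Big(\frac{9\kappa}M\Big)^{1/2}+3^{s+1}\kappa\le2\sqrt{L/\nu}+LM/\nu.$$

As $LM\ge4$, this and (2.9) prove (2.8).

*Step 4: many points.* Fix $A$ and the number $\ell$ of points of $\eta$. These points are independent with law $q\mu$. By (1.2), adding independent further points acts on the values of $\psi$ as a Markov kernel, so it increases neither total variation nor Hellinger distance. Adding the points one at a time gives

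$$\|E_\eta P^A_\eta-P^A_0\|\le\ell\,\|\bar P^A-P^A_0\|. \tag{2.13}$$

The Efron–Stein inequality ([9]; [3, Theorem 3.1]) states that a function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_iE(F-F_i)^2$, whenever $F_i$ does not depend on the $i$th variable. Apply it to $F=P^A_\eta(\alpha)^{1/2}$, with $F_i$ obtained by deleting the $i$th point, and sum over $\alpha$. If $\eta'$ is an independent copy of $\eta$ with $\ell$ points, we obtain

$$EH^2(P^A_\eta,P^A_{\eta'})=2\sum_\alpha\operatorname{Var}\big(P^A_\eta(\alpha)^{1/2}\big)\le2\ell\,E_\omega H^2(P^A_\omega,P^A_0). \tag{2.14}$$

By convexity, $E\|P^A_\eta-E_\eta P^A_\eta\|$ is at most the square root of (2.14). Add (2.13), and average over $A$ and $\ell$ using (2.7) and (2.8). The result is $E\|P^A_\eta-P^A_0\|\le\sigma+2\sqrt\sigma$. Since total variation is at most $1$, the lemma follows. ∎

The next lemma passes from one summary to several adaptively chosen summaries of the same sample. We write $\mathcal L$ for a law computed with $\eta$ held fixed.

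LEMMA 4. *Let $\xi_1,\dots,\xi_{r+1}$ be independent random configurations, and put $S_j=\xi_1+\dots+\xi_j$. Suppose that*

$$E_\eta\|\mathcal L\psi(\xi_j+\eta)-\mathcal L\psi(\xi_j)\|\le\tau \tag{2.15}$$

*for every $1\le j\le r$, every $\eta=\xi_{j+1}+\dots+\xi_i$ with $j<i\le r+1$, and every summary $\psi$ with at most $e^M$ values. Consider a deterministic procedure of $r$ passes, each using a summary with at most $e^{M/r}$ values. Let $\Pi_j$ be the list of its first $j$ values. Then*

$$\|\mathcal L\Pi_r(S_{r+1})-\mathcal L\Pi_r(S_r)\|\le2^r\tau.$$

*Proof.* Let $\tau_j$ be the maximum, over $\eta=\xi_{j+1}+\dots+\xi_i$ with $j<i\le r+1$, of

$$E_\eta\|\mathcal L\Pi_j(S_j+\eta)-\mathcal L\Pi_j(S_j)\|.$$

We have $\tau_0=0$. It suffices to prove $\tau_j\le2\tau_{j-1}+\tau$.

For a possible list $\pi$ of $j-1$ values, let $\psi^\pi$ be the list of the $j$ summaries selected along $\pi$. This is a summary with at most $e^M$ values. For any configuration, $\Pi_j=(\pi,\alpha)$ if and only if $\psi^\pi=(\pi,\alpha)$.

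Let $\theta$ be a fixed configuration. By (1.2), the probability that $\Pi_j(S_{j-1}+\theta)=(\pi,\alpha)$ depends on $\theta$ only through $\psi^\pi(\theta)$. So does its sum over $\alpha$, which is

$$p_\theta(\pi)=P\{\Pi_{j-1}(S_{j-1}+\theta)=\pi\}.$$

There are thus Markov kernels $K_\pi$ such that

$$P\{\Pi_j(S_{j-1}+\theta)=(\pi,\alpha)\}=p_\theta(\pi)\,K_\pi(\alpha\mid\psi^\pi(\theta)).$$

Replacing $p_\theta$ by $p_0$ changes this law by $\|p_\theta-p_0\|$ in total variation. For each of $\theta=\xi_j+\eta$ and $\theta=\xi_j$, the expected change is at most $\tau_{j-1}$. After these two replacements, and after averaging over $\xi_j$, the two laws differ by at most

$$\sum_\pi p_0(\pi)\,\|\mathcal L\psi^\pi(\xi_j+\eta)-\mathcal L\psi^\pi(\xi_j)\|.$$

By (2.15), this has expectation at most $\tau$. ∎

*Choice of parameters.* From now on $n$ is large, and all implied constants are absolute. Put

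$$\lambda=\log\log n,\qquad y=(n/k)^{2^{-r}},\qquad\gamma=\lambda^{-4/3},$$

$$a=\lceil\log n\rceil,\qquad b=\lceil\exp(\lambda^{5/2})\rceil,\qquad t=\lceil\exp(\lambda^4)\rceil,\qquad N=abt.$$

By (2.1), $\log y\ge\lambda^5$ and $2^r\le\log n$. In particular $r\gamma=O(\lambda^{-1/3})$. Define

$$\nu_j=(n/k)^{(1/2-\gamma)^{j-1}}\quad(1\le j\le r),\qquad\nu_{r+1}=\nu_r^{1-\gamma}/y.$$

Then $\nu_r=y^{2(1-2\gamma)^{r-1}}$ lies between $y$ and $y^2$, and $\sqrt{\nu_j}\ge\nu_{j+1}\ge y$ for $j<r$. Hence

$$\nu_{j+1}=\frac{\nu_j^{1-\gamma}}{\max(\sqrt{\nu_j},\,y)}\quad(1\le j\le r),\qquad\nu_{r+1}=y^{1-O(\lambda^{-1/3})}. \tag{2.16}$$

For $j\le r$ let $s_j=\lceil2\log\nu_j/\log b\rceil$. Then $b^{s_j}\ge\nu_j^2$ and $s_j\le3\log\nu_j/\log b$. It follows that $\sum s_j\le6\log n/\log b\le a/2$.

*The components.* Let $\Omega=\prod_{j\le r}[N]^{s_j}$. On $\Omega$ take the uniform distribution, together with the uniform distribution on each set obtained by fixing one of the $\sum s_j$ coordinates. The number of these distributions is

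$$k_0=1+N\sum s_j=\exp\{O(\lambda^4)\}=y^{O(1/\lambda)}.$$

Take $k_1=\lfloor(k-1)/k_0\rfloor\ge k/(2k_0)$ disjoint copies of $\Omega$, each with these $k_0$ components. Add one further point $*$, carrying a component of its own. Repeat that component if necessary to make $k$ in all.

Assign to each of these finitely many points a separate unit interval of the line. Spread its mass by a translate of one fixed continuous density on $[0,1]$ vanishing at the endpoints. An observation now consists of a point and an independent position in its interval. Let $u_i$ denote the density corresponding to the uniform distribution on copy $i$. Linear independence will be arranged at the end.

*The prior.* Independently for each copy $i$, choose a fair bit $\beta_i$ and, for each $j\le r$, an independent family $A^{ij}$ as in (2.4) with $s=s_j$. On copy $i$ let the true density be

$$f=\frac1n\Big(\sum_{j=1}^r\nu_jh_{A^{ij}}+\beta_i\nu_{r+1}\Big)u_i, \tag{2.17}$$

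where $h_{A^{ij}}$ is a function of the $j$th block of coordinates. Each $h_{A^{ij}}u_i$ is an average of components. The total mass of the copies is at most $2k_1\nu_1/n\le2/k_0$. Give the remaining mass to $*$. Then $f=f_G$ for some $G\in\Delta$.

*Reduction to testing.* Fix an $(r,m)$-estimator $\hat f$ with $m\le y$. To bound its Bayes risk we may also fix its seed.

A density (2.17) with $\beta_i=0$ vanishes on a set of $u_i$-probability $(1-1/a)^{\sum s_j}\ge1/2$. Every density (2.17) with $\beta_i=1$ is at least $(\nu_{r+1}/n)u_i$. Thus, on copy $i$, the squared Hellinger distance between these two finite families is at least $\nu_{r+1}/(2n)$.

Let $\hat\beta_i$ indicate the family nearer to $\hat f$ on copy $i$. By the triangle inequality, as in Assouad's method,

$$R(\hat f)\ge\frac{\nu_{r+1}}{8n}\sum_{i=1}^{k_1}P(\hat\beta_i\ne\beta_i). \tag{2.18}$$

*Reduction to Poisson samples.* Let $n_1,\dots,n_r$ be the group sizes of the estimator. A binomial law with success probability $p$ is within total variation distance $p$ of the Poisson law with the same mean [2]. We may therefore replace the observations outside the interval of $*$ by Poisson samples, with intensity $n_jf$ in group $j$. This changes probabilities by at most $2r/k_0=o(1)$. Each group is then filled up to its prescribed size, if it is below that size, with observations from the interval of $*$. Their positions are read from independent sequences.

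Fix $i$. Condition on these sequences and on the parameters and observations of all other copies. The configuration in copy $i$ is

$$\xi=\xi_1+\dots+\xi_r+\beta_i\xi_{r+1},$$

where the $\xi_j$ are independent of each other and of $\beta_i$. Given $A^{ij}$, the configuration $\xi_j$ is Poisson with intensity $\nu_jh_{A^{ij}}\mu$, and $\xi_{r+1}$ is Poisson with intensity $\nu_{r+1}\mu$. Here $\mu$ is the product of the law with density $u_i$ and the law $(n_1/n,\dots,n_r/n)$ of the group number.

By (1.2), a summary $\psi$ of the completed sample is determined by $\psi(\xi)$ and the $r$ group counts of $\xi$, each capped at $n+1$. These together form a summary of $\xi$ with at most $2^m(n+2)^r$ values. Hence $\hat\beta_i$ is determined by a procedure of the kind in Lemma 4, with $M=(r+1)y$.

*Application of the lemmas.* To verify (2.15) at level $j$, condition on the families $A^{ij'}$ with $j'>j$. Then $\eta$ is Poisson with intensity $\nu'q\mu$, where $\nu'\le2\nu_{j+1}$, $q\le a$, and $q$ does not depend on block $j$. Apply Lemma 3 with $s=s_j$ and $\nu=\nu_j$. The space $\mathcal Z'$ comprises the other blocks, the position and the group number. We have

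$$\log L\le(s_j+1)\log(3a)+\frac{\log M}{\log t}\log(2b)=O(\lambda^{-3/2}\log\nu_j)=o(\gamma\log\nu_j).$$

By (2.16),

$$\sigma\le2\nu_{j+1}L\,(\nu_j^{-1/2}+M/\nu_j)\le2(r+2)L\nu_j^{-\gamma}\le y^{-\gamma/2}.$$

Averaging the laws over $A^{ij}$ can only decrease total variation. Thus (2.15) holds with $\tau=3y^{-\gamma/4}$, and

$$2^r\tau\le3\exp(\lambda-\lambda^{11/3}/4)\longrightarrow0.$$

Lemma 4 gives $P(\hat\beta_i\ne\beta_i)\ge\frac12-o(1)$, uniformly in $i$. From (2.16) and (2.18),

$$R(\hat f)\ge\frac{k\,\nu_{r+1}}{40\,k_0\,n}=\frac kn\,y^{1-O(\lambda^{-1/3})}. \tag{2.19}$$

*Linear independence.* Replace each component $f_l$ by $(1-n^{-3})f_l+n^{-3}e_l$, where the $e_l$ are continuous densities on new disjoint intervals. The new components are linearly independent. The law of the sample changes by at most $n^{-2}$ in total variation, and each mixture changes by at most $2n^{-3}$ in squared Hellinger distance.

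The maximum risks $R$ and $R'$ of any estimator in the old and new models therefore satisfy $R\le2R'+4n^{-3}+2n^{-2}$. So the last bound in (2.19) holds for the new components also, and (ii) is proved.

(iii) For the stated $r$ we have $2^r\le n$ and $(n/k)^{2^{-r}}\le2$, so the first assertion follows from (i).

For the second, let $r_0$ be the largest integer with $(n/k)^{2^{-r_0}}\ge k^c$. Then $r_0=\log_2\log n-O(\log\log\log n)$. An estimator with at most $r_0$ passes is an $(r_0,k^c)$-estimator, after adding empty groups and constant summaries. For the components supplied by (ii), its maximum risk is at least $(k/n)k^{c(1-\delta_n)}$. This exceeds $ck/n$ for large $n$. ∎

## 3. Some comparisons

Suppose that (2.1) holds and that $4k\log_2n\le m\le(n/k)^{2^{-r}}$. Parts (i) and (ii) then apply to the same class of estimators. The smallest risk which that class can guarantee for all components is

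$$\frac kn\Big(\frac nk\Big)^{(1+o(1))2^{-r}}.$$

Table 1 places some familiar procedures in these classes. In each case the functions being averaged are understood to be rounded, so that the sums from one pass fit in $m$ bits.

**Table 1**

| Passes | Procedures included | Best exponent of $k/n$ in the class |
|---|---|---|
| $1$ | Methods of moments; the estimator of [12] with kernel, bandwidth and weight fixed in advance | $1/2$ |
| $2$ | One Newton or scoring step from a moment estimator; two-stage weighted least squares | $3/4$ |
| $r$ | $r-1$ iterations of EM or Newton's method from a moment estimator | $1-2^{-r}$ |

For example, let $k=\lfloor n^{1/20}\rfloor$ and $m=k^4$. This is enough to record a gradient and a Hessian with $k$ digits per entry. For suitable components, every one-step estimator of this kind has maximum risk at least $k^{19/4-o(1)}$ times $k/n$. Its classical efficiency is therefore not uniform over the components, even when $n$ is as large as $k^{20}$.

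Independence of order is essential to the lower bound. If the groups are read consecutively, the estimator (1.5) can be computed in one ordered sweep, retaining $O(rk\log n)$ bits about the data. By (iii), such a sweep attains the rate $k/n$. In the range above, a single order-independent summary guarantees only the exponent $1/2$.

The components in (ii) depend on $n$, $k$ and $r$. That part of the theorem makes no assertion for fixed $k$, for a particular family such as the normal mixtures simulated in [12], or for $n<km^{2^r}$. The upper bound (i) applies in all these cases whenever $n\ge\max(k,2^r)$.

## REFERENCES

1. P.K. Agarwal, G. Cormode, Z. Huang, J.M. Phillips, Z. Wei and K. Yi, *Mergeable summaries*, ACM Trans. Database Syst., 38 (2013), Article 26.
2. A.D. Barbour and P. Hall, *On the rate of Poisson convergence*, Math. Proc. Cambridge Philos. Soc., 95 (1984), 473–480.
3. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).
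4. N. Cesa-Bianchi, O. Dekel and O. Shamir, *Online learning with switching costs and other adaptive adversaries*, Adv. Neural Inf. Process. Syst., 26 (2013).
5. K. Choi and W.G. Bulgren, *An estimation procedure for mixtures of distributions*, J. Roy. Statist. Soc. Ser. B, 30 (1968), 444–460.
6. M.B. Cohen and R. Peng, *$\ell_p$ row sampling by Lewis weights*, Proc. 47th ACM Symp. Theory of Computing (2015), 183–192.
7. S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy, *Ratio covers of convex sets and optimal mixture density estimation*, arXiv:2602.16142 (2026).
8. A. Daniely and V. Feldman, *Locally private learning without interaction requires separation*, Adv. Neural Inf. Process. Syst., 32 (2019).
9. B. Efron and C. Stein, *The jackknife estimate of variance*, Ann. Statist., 9 (1981), 586–596.
10. J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina, *On distributing symmetric streaming computations*, ACM Trans. Algorithms, 6 (2010), Article 66.
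11. R.A. Fisher, *On the mathematical foundations of theoretical statistics*, Philos. Trans. Roy. Soc. London Ser. A, 222 (1922), 309–368.
12. W.-T. Huang and H.-T. Pao, *On a class of consistent estimators for finite mixtures of distributions*, Bull. Inst. Math. Acad. Sinica, 11, no. 4 (1983).
13. R. Impagliazzo, C. Moore and A. Russell, *An entropic proof of Chang's inequality*, SIAM J. Discrete Math., 28 (2014), 173–176.
14. G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).
15. L. Le Cam, *On the asymptotic theory of estimation and testing hypotheses*, Proc. Third Berkeley Symp. Math. Statist. Probab., 1 (1956), 129–156.
16. D.R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math., 63 (1978), 207–212.
17. K. Pearson, *Contributions to the mathematical theory of evolution*, Philos. Trans. Roy. Soc. London Ser. A, 185 (1894), 71–110.
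18. A.A. Razborov, *On the distributional complexity of disjointness*, Theoret. Comput. Sci., 106 (1992), 385–390.
19. P. Rigollet and A.B. Tsybakov, *Linear and convex aggregation of density estimators*, Math. Methods Statist., 16 (2007), 260–280.
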